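# Minimax-Optimal and Logarithmic Regret for Dynamic Assortment Optimization with Outlier Customers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study dynamic assortment optimization with $N$ items, capacity $K$ and $T$ customers under the multinomial logit model. An unknown fraction $\varepsilon$ of the customers are outliers, chosen by an adaptive adversary. We give one policy, which needs neither $\varepsilon$ nor $T$, whose regret is at most a universal constant times
$$\frac N\Delta\log\Big(1+\Delta\sqrt{T/N}\Big)+\varepsilon T,$$
where $\Delta$ is the unknown revenue gap between the two best assortments. This expression never exceeds $\sqrt{NT}+\varepsilon T$. It therefore matches the worst-case lower bound of Chen, Krishnamurthy and Wang, with no loss in $K$ or in logarithms. When $\Delta>0$, the same policy has logarithmic regret plus a constant cost per outlier. We also determine the minimax rate of the best-in-hindsight regret at every contamination level.

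## 1. Introduction

A retailer who learns a choice model from sales data has to accept that some customers do not follow it. Their purchases distort the estimates, and the distortion can cost revenue long after they have left. Must the retailer learn more slowly to guard against this? Must an outlier cost more than a bounded number of sales?

Chen, Krishnamurthy and Wang (2024), henceforth CKW, formalized this problem for the multinomial logit (MNL) model. Up to $\varepsilon T$ of $T$ customers choose arbitrarily, at times selected by an adaptive adversary. Their main theorem states that, given $\bar\varepsilon\ge\varepsilon$, an elimination policy has regret
$$O\Big(\bar\varepsilon K^2T\log T+(K^2\sqrt{\bar\varepsilon}+\sqrt K)\sqrt{NT\log^3T}+K^2N\log^2T\Big).$$
Their lower bound is $\Omega(\sqrt{NT}+\varepsilon T)$. They ask whether the factor $\sqrt K$ can be removed, and whether their gap-dependent bounds can be sharpened.

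We close the worst-case gap up to a universal constant without knowing $\varepsilon$. The same policy attains logarithmic regret on well-separated instances. The table compares the guarantees, with $\beta$ denoting the gap parameter of CKW.

| | Worst case | Gap-dependent |
|---|---|---|
| CKW, known $\varepsilon\lesssim K^{-3}$ | $\sqrt{KNT\log^3T}+\varepsilon K^2T\log T$ | $K^2N\log^2T/\beta+\varepsilon K^2T\log T$ |
| CKW, unknown $\varepsilon$ | $\mathrm{poly}(K,\log NT)(\sqrt{NT}+\varepsilon T)$ | $\mathrm{poly}(K,\log NT)(N/\beta^2+\varepsilon T)$ |
| Theorem 3, unknown $\varepsilon$ | $\sqrt{NT}+\varepsilon T$ | $N\log T/\Delta+\varepsilon T$ |

The gaps $\Delta$ and $\beta$ agree under a simple condition (Section 6), although $\Delta$ can be smaller in general.

The policy has three layers.

1. The first layer earns any attainable revenue target. It redraws the assortment in every period so that outliers cannot anticipate it. The correct importance weights then depend on the unknown utilities. We replace them by withdrawals from a *backlog* kept for each item, which makes the unknown factors cancel exactly. This is the main new device.
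2. The second layer searches for the right target. It probes higher targets at geometrically decreasing rates, so hiding a large improvement takes proportionally many outliers.
3. The third layer exploits a candidate assortment and audits it at random times. A failed audit lowers the trust in the candidate by one step. Audits of constant confidence then suffice, which avoids a second logarithm.

Section 2 discusses earlier work and Section 3 states the model. Sections 4–6 present the three layers, and Section 7 concludes. All lemmas are proved in the supplementary material.

## 2. Related works

Without outliers, Agrawal et al. (2017, 2019) obtain $\widetilde O(\sqrt{NT})$ regret. Chen and Wang (2018) prove a lower bound of $\Omega(\min\{\sqrt{NT},T\})$ for $K\le N/4$. Agrawal et al. (2019) also give the bound $O(NK\log(NT)/\Delta)$, which Yang (2021) refines to item-wise gaps. From this literature we take the linearization of the revenue (Rusmevichientong et al. 2010), the use of no-purchases as a clock (Agrawal et al. 2019), and the idea of searching over revenue levels (Chen, Wang and Zhou 2018). CKW and Saha and Gaillard (2024) estimate utilities without repeating an assortment until a no-purchase occurs.

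Corrupted multi-armed bandits were introduced by Lykouris et al. (2018), whose subsampling idea we use throughout. Gupta et al. (2019) let the effect of a corruption decay geometrically over phases, as we do in Section 5. The square-root regularizer gives optimal rates for bandits and semi-bandits (Audibert and Bubeck 2010, Audibert et al. 2014) and is robust to corruption (Zimmert and Seldin 2021). Those analyses rely on unbiased estimates of an additive reward, which one MNL choice does not directly provide.

Wei et al. (2022) and Dann et al. (2023) obtain gap-dependent bounds by comparing a candidate with a base learner. Section 6 follows that plan. It adds a test specific to the MNL model, and backtracking in the style of Feige et al. (1994). Our backlog is related in spirit to geometric resampling (Neu and Bartók 2016), where waiting times stand in for inverse probabilities.

Finally, Han et al. (2021) show that fully adversarial MNL bandits have minimax regret $\Theta_K(\min\{T,\sqrt{N^KT}\})$. Proposition 1 uses their idea of hiding a single good assortment.

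## 3. Problem formulation

Item $i\in[N]$ has a known revenue $r_i\in[0,1]$ and an unknown utility $v_i\in[0,1]$. In period $t$ the retailer offers a set $S_t$ with $|S_t|\le K$, where $1\le K\le N$. The customer chooses $i_t\in S_t\cup\{0\}$, and the retailer earns $r_{i_t}$, with $r_0=0$.

Write $V(S)=\sum_{i\in S}v_i$ and $v_0=1$. A **typical** customer chooses $i$ with probability $v_i/(1+V(S_t))$. An **outlier** chooses according to an arbitrary distribution $Q_t(\cdot\mid S_t)$.

At the start of period $t$, the adversary selects the outlier indicator $\phi_t\in\{0,1\}$ and the rule $Q_t$. It may randomize and may use the whole past, including the policy's past coins. It does not see the coins of period $t$. We write $\mathbb E_t$ for expectation given the past and $(\phi_t,Q_t)$.

We let $C$ denote the expected number of outliers over the horizon under discussion. The model of CKW is a special case, with $C\le\varepsilon T$.

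Let $R(S)=\sum_{i\in S}r_iv_i/(1+V(S))$, and let $S^*$ attain $\theta^*=\max_{|S|\le K}R(S)$. For every $S$ and $\theta$,
$$\sum_{i\in S}(r_i-\theta)v_i-\theta=(1+V(S))\,(R(S)-\theta).\tag{1}$$

Our objective is the regret that CKW call TOTE-regret:
$$\mathrm{Regret}(T)=\mathbb E\sum_{t\le T}\big(\theta^*-R(S_t)\big).$$
Their best-in-hindsight (BIH) regret is $\max_{|S|\le K}\mathbb E\sum_t(R_t(S)-R_t(S_t))$, where $R_t$ is the expected revenue from the actual customer $t$. It is at most $\mathrm{Regret}(T)+C$, since $R_t=R$ in typical periods.

The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide universal constants only. We use two elementary facts.

**Fact 1.** *For any policy, $r_{i_t}-R(S_t)$ is the sum of a term of absolute value at most $\phi_t$ and a martingale difference of conditional variance at most $1$. Hence $\Sigma=\sum_{t\le n}(\theta^*-r_{i_t})$ satisfies*
$$\mathrm{Regret}(n)\le\mathbb E\Sigma+C,\qquad \mathbb E(-\Sigma)_+\le C+\sqrt n,\qquad \mathbb E|\Sigma|\le \mathrm{Regret}(n)+C+\sqrt n.$$

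*Proof.* Center $r_{i_t}$ at its conditional mean $R_t(S_t)$. ∎

**Fact 2.** *Suppose a procedure receives each of $L$ periods with probability $\pi$, by fresh coin tosses, until it stops.*

1. *On its own periods, it faces an adversary of the kind above.*
2. *It meets, in expectation, at most $\pi$ times the expected number of outliers in the $L$ periods.*
3. *If $\pi L\ge2n$, then fewer than $n$ tosses succeed with probability at most $2/n$.*

*Proof.* The pair $(\phi_t,Q_t)$ is fixed before the toss, and the procedure's own coins come after it. The last claim is Chebyshev's inequality. ∎

Whenever a procedure is cut short, the analysis continues it on fictitious typical customers. This adds no outliers and can only increase its regret.

## 4. A target-tracking policy

We first solve a simpler problem. Given a target $\theta\le1$, we want to keep the **deficit**
$$\mathrm{Def}_t=\sum_{s\le t}(\theta-r_{i_s})$$
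small for $n$ periods, using only items from a set $I\subseteq[N]$. By (1), this calls for a set with large total score $\sum_{i\in S}(r_i-\theta)v_i$.

Set
$$\delta=\min\{1,\sqrt{N/n}\},\qquad f=\frac{\delta K}{N},\qquad Y=\delta^{-1/2},\qquad \eta=\frac{\sqrt f}{150\,Y}=\frac{\delta}{150}\sqrt{\frac KN}.$$
For $G\in\mathbb R^N$, let $x(G)$ be the maximizer in
$$\Phi(G)=\max\Big\{\langle G,x\rangle+\frac2\eta\sum_i\sqrt{x_i}\ :\ x\in[f,1]^N,\ \sum_ix_i=K\Big\}.$$
Computing it amounts to finding one scalar Lagrange multiplier.

> **Algorithm 1: $\mathrm{Target}(\theta,n,I)$.** If $\theta\le0$, always offer $\emptyset$. Otherwise, start with gains $G=0$, backlogs $b=0$ and $x=x(0)$. In each period:
> 1. Draw a $K$-element set $B$ with $\Pr(i\in B)=x_i$, as in Section 4.1. Offer $\{i\in B\cap I:r_i>\theta\}$.
> 2. Let $\omega_i=\min\{b_i,4/x_i\}$ for all $i$.
> 3. If nothing is bought, set $b_i\leftarrow b_i+1-\omega_i\mathbf 1\{i\in B\}$ for all $i$.
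> 4. If item $i$ is bought, set $G_i\leftarrow G_i+(r_i-\theta)\omega_i$ and $x\leftarrow x(G)$.
> 5. Set $b_i\leftarrow\min\{b_i,Y/x_i\}$ for all $i$.

We omit $I$ when $I=[N]$.

To see the role of the backlog, fix $i\in I$ with $r_i>\theta$ and ignore Step 5. In a typical period, $G_i+(r_i-\theta)v_ib_i$ grows in expectation by exactly $(r_i-\theta)v_i\Pr(i_t=0)$. The last factor is the same for every item. So $G$ ranks the items without bias, up to the backlogs, and we will show that these stay small.

### 4.1. Sampling the assortment

We use pivotal sampling (Deville and Tillé 1998, Srinivasan 2001). It is defined recursively for vectors $x$ with entries in $[0,1]$ and an integer sum.

If $x$ is integral, return its support. Otherwise, merge two fractional coordinates $j,k$ into a new coordinate $m$, and draw $B'$ from the reduced vector. Independently draw $e\in\{j,k\}$. There are two cases.

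- If $x_j+x_k\le1$, take $x_m=x_j+x_k$ and $\Pr(e=j)=x_j/x_m$. If $m\in B'$, replace it by $e$.
- If $x_j+x_k>1$, take $x_m=x_j+x_k-1$ and $\Pr(e=j)=(1-x_k)/(1-x_m)$. If $m\in B'$, replace it by both $j$ and $k$. Otherwise, add $e$.

The resulting set $B$ has marginals $x$ and size $\sum_ix_i$. For a vector $w$, we write $w(B)=\sum_{i\in B}w_i$.

**Lemma 1.** *For $\bar v\in[0,1]^N$, let $Z=\mathbb E\frac1{1+\bar v(B)}$ and $Z_i=\mathbb E\frac{\mathbf 1\{i\in B\}}{1+\bar v(B)}$. Then*
$$\tfrac12x_iZ\le Z_i\le2x_iZ\qquad\text{and}\qquad Z-Z_i\le2(1-x_i)Z.$$

The lemma follows from the known stochastic covering property of this sampler (see Brändén and Jonasson 2012, Pemantle and Peres 2014). We include a direct proof.

### 4.2. Deficit analysis

**Theorem 1.** *If $\theta\le R(S)$ for some $S\subseteq I$ with $|S|\le K$, then $\mathrm{Target}(\theta,n,I)$ satisfies*
$$\mathbb E\max_{0\le t\le n}\mathrm{Def}_t\lesssim\sqrt{Nn}+C.$$

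The claim is trivial if $\theta\le0$ or $n<N$, so assume otherwise. Then $\delta n=\sqrt{Nn}$. Define
$$a_i=(r_i-\theta)_+,\qquad \bar v_i=v_i\mathbf 1\{i\in I,\ r_i>\theta\},\qquad w_i=a_i\bar v_i,\qquad \Lambda=\sqrt{Nn}+C.$$
Let $H$ consist of the $K$ items with the largest $w_i$, and let $W=w(H)$. By (1) and the hypothesis, $W\ge\theta$.

A subscript $t$ refers to the start of period $t$ and is dropped when clear. In a typical period, with the notation of Lemma 1,
$$\Pr(i_t=0)=Z,\qquad\Pr(i_t=0,\ i\in B)=Z_i,\qquad\Pr(i_t=i)=\bar v_iZ_i.\tag{2}$$

Continue the algorithm beyond period $n$ on typical customers, and let $\sigma_k$ be the period of the $k$-th no-purchase. Since $Z\ge1/(K+1)$, we have $\mathbb E\sigma_k<\infty$. The potentials used below have bounded increments, so optional stopping applies.

The first lemma says that one purchase moves $x$ only slightly.

**Lemma 2.** *Suppose a purchase of $i$ changes $(G,x)$ to $(G',x')$. Then $x'_j\le x_j$ for $j\ne i$, and*
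$$0\le x_i'-x_i\le12\eta a_i\sqrt{x_i},\qquad \Phi(G')-\Phi(G)\le a_i\omega_ix'_i.$$

The second lemma controls the backlogs. Let $y_i=x_ib_i\in[0,Y]$, and let $\ell_{t,i}$ be the amount removed from $b_i$ in Step 5 of period $t$.

**Lemma 3.** *For every $i$,*
$$\mathbb E\sum_{t\le\sigma_{2n}}\mathbf 1\{i_t=0\}(1+y_{t,i}^2)\lesssim\Lambda/\delta,\qquad\mathbb E\sum_{t\le\sigma_{2n}}\ell_{t,i}\lesssim\Lambda.$$

Together they give a regret bound for the linearized problem.

**Lemma 4.** $\displaystyle\mathbb E\sum_{t\le n}(1-\phi_t)Z_t\,(W-\langle w,x_t\rangle)\lesssim(1+W)\Lambda.$

The score $W$ can be as large as $K$. The following proof removes this factor.

*Proof of Theorem 1.* Let $\lambda=\min_{i\in H}w_i$. Since $|B|=|H|$,
$$W-w(B)=\sum_{i\in H}(w_i-\lambda)\mathbf 1\{i\notin B\}+\sum_{i\notin H}(\lambda-w_i)\mathbf 1\{i\in B\}.$$
All coefficients are nonnegative. Dividing by $1+\bar v(B)$, taking expectations and applying Lemma 1 gives
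$$WZ-\sum_iw_iZ_i\le2Z(W-\langle w,x\rangle).$$
By (2) and $\theta\le W$, a typical period therefore satisfies
$$\mathbb E_t[\theta-r_{i_t}]=\theta Z-\sum_iw_iZ_i\le\frac\theta W\Big(WZ-\sum_iw_iZ_i\Big)\le\frac{2\theta}WZ\,(W-\langle w,x\rangle).$$
The right side is nonnegative. In an outlier period, the conditional mean is at most $1$. By Doob's inequality, the martingale part of $\mathrm{Def}_t$ has expected maximum $O(\sqrt n)$. Lemma 4 and $\theta(1+W)/W\le2$ finish the proof. ∎

## 5. Adaptation to the unknown optimal revenue

Algorithm 1 needs a target close to $\theta^*$. Algorithm 2 keeps a guess $\mu$ and corrects it in phases. Most periods go to a *cascade*, which lowers its target whenever it falls behind. The remaining periods go to *probes* of targets above $\mu$. Below, $M_1\ge10$ is a sufficiently large universal integer.

> **Algorithm 2.** Start with $\mu=0$. Phase $m=0,1,\dots$ has $L=\lceil1.05^mM_1^2N\rceil$ periods. Put $d_j=2^jM_1\sqrt{N/L}$. All procedures start afresh in each phase.
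> 1. *Probes.* For each $j\ge1$ with $\mu+d_j\le1$, let $\pi_j=3^{-j}$ and $n_j=\lfloor\pi_jL/2\rfloor$. Probe $j$ runs $\mathrm{Target}(\mu+d_j,n_j)$. It stops as soon as its deficit exceeds $n_jd_j/2$. If it completes $n_j$ periods without this happening, it *passes* and stops.
> 2. *Cascade.* Start at level $0$. Level $j$ runs $\mathrm{Target}(\mu-d_j,L)$ until its deficit exceeds $Ld_j$. Then level $j+1$ starts.
> 3. *Allocation.* Give each period to running probe $j$ with probability $\pi_j$, and to the cascade with the remaining probability.
> 4. *Update.* If some probe passed, let $j$ be the largest such index and set $\mu'=\mu+d_j/4$. Otherwise set $\mu'=0.9\mu+0.1X$, where $X$ is the average revenue of the phase. The next phase uses $\mu'$.

The guess always lies in $[0,1]$.

### 5.1. Regret analysis

**Theorem 2.** *For every $T$, Algorithm 2 satisfies $\mathrm{Regret}(T)\lesssim\sqrt{NT}+C$.*

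For $K<N/4$ and $T\ge N$, Proposition 1 of CKW shows that every policy has worst-case regret $\Omega(\sqrt{NT}+\varepsilon T)$ with $\lfloor\varepsilon T\rfloor$ outliers. The minimax regret is therefore $\Theta(\sqrt{NT}+\varepsilon T)$, whether or not $\varepsilon$ is known.

CKW conjectured that the term $\varepsilon T$ is unnecessary for the BIH-regret. The result of Han et al. (2021) rules this out when every customer may be an outlier. Theorem 2 lets us identify the rate at all contamination levels.

**Proposition 1.** *Let $K<N/4$ and $T\ge N$. With at most $\varepsilon T$ outliers and $\varepsilon$ known, the minimax BIH-regret is*
$$\asymp\ \sqrt{NT}+\min\Big\{\varepsilon T,\ \sqrt{\tbinom NKT}\Big\}.$$

The lower bound uses outliers with a general choice rule, as Section 3 allows. We do not claim it for outliers restricted to MNL behavior. The proof is in Section A.4.

### 5.2. Proof of Theorem 2

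Fix a phase and condition on its start. Let $\kappa L$ be its expected number of outliers, and let $J$ be the last cascade level started. Put
$$e_+=(\mu-\theta^*)_+,\qquad e_-=(\theta^*-\mu)_+,\qquad e=e_++e_-,\qquad\rho=e/M_1+d_0+\kappa.$$
The constants in the next two lemmas do not depend on $M_1$. The first says that the cascade does not descend much further than necessary.

**Lemma 5.** *We always have $X\ge\mu-5d_J$. Moreover, $\zeta=(d_J/2-e_+)_+$ satisfies $\mathbb E\zeta\lesssim\rho$.*

The second says that the error of the guess contracts.

**Lemma 6.** $\mathbb E|\mu'-\theta^*|\le0.9\,e+O(\rho)$.

*Proof of Theorem 2.* Assume $T\ge N$, since otherwise the claim is trivial. Complete the last phase with typical customers. Let $L_m$, $\mu_m$ and $C_m$ be the length, guess and expected outlier count of phase $m$. Put $u_m=L_m\mathbb E|\mu_m-\theta^*|$.

By Fact 1, Lemma 5 and $d_J\le2e+2\zeta$, phase $m$ has regret
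$$O\big(u_m+M_1\sqrt{NL_m}+C_m\big).$$
Fix $M_1$ so large that the total coefficient of $e$ in Lemma 6 is at most $0.92$. Since $L_{m+1}\le1.06L_m$,
$$u_{m+1}\le0.98\,u_m+O\big(\sqrt{NL_m}+C_m\big),\qquad u_0\lesssim N.$$
Summing over the phases begun by period $T$ gives
$$\mathrm{Regret}(T)\lesssim N+\sum_m\sqrt{NL_m}+C\lesssim\sqrt{NT}+C.\qquad∎$$

## 6. Instance gap-dependent analysis

Define
$$\Delta=\theta^*-\max\{R(S):S\ne S^*,\ |S|\le K\}.$$
The gap $\beta$ of CKW takes the maximum only over $S\not\subseteq S^*$, so $\Delta\le\beta$.

The two gaps are equal whenever some $i\notin S^*$ has $r_i\ge\theta^*$. Indeed, adding such an item to a proper subset of $S^*$ is feasible and does not lower its revenue. This condition holds, for example, on the lower-bound instances of CKW.

### 6.1. Auditing a candidate assortment

Algorithm 3 holds a nonempty candidate $A$ and a trust level $h$. It audits $A$ in two ways. One test looks for a near-tie that omits the weakest item of $A$. The other uses Algorithm 2 to look for a substantially better assortment. Below, $M_2$ is a sufficiently large universal integer.

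> **Algorithm 3.** Start with $A=\{1\}$ and $h=0$. In block $k=0,1,\dots$, put
> $$g=2^{2h-k},\qquad n=M_2^2N/g^2,\qquad L=2M_2^2N\,4^{k+2h}.$$
> The block has three stages of $L$ periods each. In Stages 2 and 3, the named procedure receives each period with probability $2n/L$, for at most $n$ periods. All other periods offer $A$.
> 1. Offer $A$. Let $\hat p_j$ be the purchase frequency of $j\in A$. Put $\hat\theta=\sum_{j\in A}r_j\hat p_j$ and choose $\hat\jmath\in\arg\min_{j\in A}(r_j-\hat\theta)\hat p_j$.
> 2. Run $\mathrm{Target}(\hat\theta-g,n,[N]\setminus\{\hat\jmath\})$. Stop it if its deficit exceeds $ng$.
> 3. Run a fresh copy of Algorithm 2. Let $U$ be its average revenue over $n$ periods.
>
> *Accept* if all of the following hold, and *reject* otherwise.
> - (i) Either $|A|=K$, or $r_i<\hat\theta-g$ for all $i\notin A$.
> - (ii) The deficit in Stage 2 exceeded $ng$.
> - (iii) The procedure in Stage 3 completed $n$ periods, and $U\le\hat\theta+g$.
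>
> On acceptance, increase $h$ by one. On rejection with $h>0$, decrease $h$ by one. On rejection with $h=0$, replace $A$ by a uniformly random one of the $n$ assortments offered by Algorithm 2 in Stage 3, or by $\{1\}$ if that assortment is empty.

The parameters change as follows.

| Outcome | New $g$ | New $L$ |
|---|---|---|
| Accept | $2g$ | $64L$ |
| Reject, $h>0$ | $g/8$ | $L/4$ |
| Reject, $h=0$ | $g/2$ | $4L$ |

Condition (ii) requires a positive target, and hence $g<1$. So $g$ is always a power of two that is at most $1$, and $n$ is an integer. Also $L\ge2n$, with equality when $h=0$. In that case the procedure in Stage 3 always completes.

### 6.2. Regret analysis

The following is our main result.

**Theorem 3.** *There is a universal constant $c$ such that, for every instance, adversary and horizon $T$, Algorithm 3 satisfies*
$$\mathrm{Regret}(T)\le c\left[\frac N\Delta\log\Big(1+\Delta\sqrt{T/N}\Big)+C\right]\le c\big[\sqrt{NT}+C\big].$$
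*For $\Delta=0$, the first term is read as $\sqrt{NT}$. The same bounds, with $c+1$ in place of $c$, hold for the BIH-regret.*

For fixed $N,K,\beta$ and large $T$, the lower bound of CKW is $\Omega(N\log T/(K\beta)+\varepsilon T)$. On their instances, Theorem 3 is thus tight up to a factor $K$ in the first term.

Fix a block and condition on its start. Let $\kappa L$ be its expected number of outliers, and let $D=\theta^*-R(A)$. The constants in the next two lemmas do not depend on $M_2$.

**Lemma 7.**

(a) *$D\Pr(\text{accept})\lesssim D/M_2+\kappa$.*

(b) *If $D=0$ and $g\le\Delta/4$, then $\Pr(\text{reject})\lesssim1/M_2+\kappa/g$.*

By part (a), keeping a bad candidate in place costs the adversary about as much as it costs the retailer.

**Lemma 8.** *The regret of the block is $O(LD+ng+\kappa L)$.*

*Proof of Theorem 3.* If $T<N$, the regret is at most $\sqrt{NT}$. The claim then follows from $\log(1+s)\ge s\log2$ on $[0,1]$.

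So let $T\ge N$. Block $k$ has at least $N4^k$ periods. Hence blocks $0,\dots,k_T$ cover the horizon, where $k_T=\lceil\log_4(T/N)\rceil$. Complete all of them with typical customers.

For block $k$, put $z_k=LD$ and $s_k=ng=M_2^2N/g$. Define
$$\bar z=\sum_{k\le k_T}\mathbb Ez_k,\qquad \bar s=\sum_{k\le k_T}\mathbb Es_k.$$
By Lemma 8, the regret is $O(\bar z+\bar s+C)$. The one-step expectations below are conditional on the start of block $k$.

*Step 1: the cost of the candidate.* We split $\mathbb Ez_{k+1}$ by outcome.

- Acceptance contributes $64LD\Pr(\text{accept})\lesssim z_k/M_2+\kappa L$, by Lemma 7(a).
- Rejection with $h>0$ contributes at most $z_k/4$.
- After rejection with $h=0$, the new $L$ is $8n$. By Theorem 2, the randomly chosen assortment has expected suboptimality $O(\sqrt{N/n}+\kappa)$. This case contributes $O(s_k+\kappa L)$.

Fix $M_2$ so large that, for a universal $c_1$,
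$$\mathbb Ez_{k+1}\le\tfrac12z_k+c_1(s_k+\kappa L),\tag{3}$$
and the probability in Lemma 7(b) is at most $1/32+O(\kappa/g)$.

*Step 2: the cost of the audit.* Let $\gamma=\min\{1/4,1/(128c_1)\}$. We always have $s_{k+1}\le8s_k$ and $s_k\le M_2^2N2^k$. There are three cases.

- If $g>\gamma\Delta$, then $s_k\lesssim N\min\{2^k,1/\Delta\}$.
- If $g\le\gamma\Delta$ and $D>0$, then $D\ge\Delta$, so $s_k\le\gamma z_k$.
- If $g\le\gamma\Delta$ and $D=0$, then $\mathbb Es_{k+1}\le s_k/2+8s_k\big(1/32+O(\kappa/g)\big)\le\tfrac34s_k+O(\kappa L)$.

In every case,
$$\mathbb Es_{k+1}\le\tfrac34s_k+8\gamma z_k+O\big(N\min\{2^k,1/\Delta\}+\kappa L\big).\tag{4}$$

*Step 3: summation.* Let $F=N\sum_{k\le k_T}\min\{2^k,1/\Delta\}$. Note that $z_0,s_0\lesssim N\le F$. Summing (3) and (4) gives
$$\bar z\le2c_1\bar s+O(F+C),\qquad\bar s\le32\gamma\bar z+O(F+C).$$
Both sums are finite and $64\gamma c_1\le1/2$. Hence $\bar z+\bar s\lesssim F+C$.

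For $s>0$,
$$\log(1+s)-\log(1+s/2)\ge\frac{s/2}{1+s}\ge\frac{\min\{s,1\}}4.$$
Taking $s=\Delta2^k$ and telescoping gives $F\le(4N/\Delta)\log(1+\Delta2^{k_T})$. For $\Delta=0$ we have $F\le2N2^{k_T}$ directly. The theorem follows from $2^{k_T}\le2\sqrt{T/N}$. ∎

## 7. Conclusions and future work

Up to universal constants, robustness to outlier customers costs nothing in the worst-case learning rate, and each outlier costs a bounded amount of revenue. One policy achieves this together with logarithmic gap-dependent regret, without knowing the contamination level, the gap or the horizon.

Several questions remain. The logarithmic term is a factor $K$ above the known lower bound, and it is stated in terms of $\Delta$ rather than $\beta$. We do not know whether either can be improved while keeping a universal constant in front of $C$. Our constants are also large, and we have not evaluated the policy numerically.

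# Supplementary material: additional proofs

## A.1. Proofs of technical lemmas for Theorem 1

### Proof of Lemma 1

The claim is immediate if $x_i\in\{0,1\}$. For fractional $x_i$, we show the following by induction on the number of coordinates.

> The law of $B\setminus\{i\}$ given $i\in B$ and the law of $B$ given $i\notin B$ can be coupled so that the first set lies in the second.

Let $j,k$ be the merged coordinates. If $i\notin\{j,k\}$, use the coupling for $B'$ with the same $e$ on both sides. This works because, for fixed $e$, the map $B'\mapsto B$ preserves inclusion.

By symmetry, it remains to treat $i=j$. Let $U^+$ have the law of $B'\setminus\{m\}$ given $m\in B'$, and let $U^-$ have the law of $B'$ given $m\notin B'$. By induction we may take $U^+\subseteq U^-$. (If $x_m=1$, then $U^-$ has weight zero below.)

- If $x_j+x_k\le1$, the first law is that of $U^+$. The second is a mixture of $U^+\cup\{k\}$ and $U^-$.
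- If $x_j+x_k>1$, the first law is a mixture of $U^+\cup\{k\}$ and $U^-$. The second is that of $U^-\cup\{k\}$.

The inclusion holds in both cases, which completes the induction.

Since $|B|$ is fixed, the two conditional versions of $B$ differ by one swap under this coupling. Their values of $1+\bar v(B)$ are therefore within a factor $2$ of each other. So are the conditional means $Z_i/x_i$ and $(Z-Z_i)/(1-x_i)$. The lemma follows because $Z$ is a weighted average of these two numbers. ∎

### Proof of Lemma 2

By the optimality conditions, $x_j(G)^{-1/2}$ is the projection of $\eta(\nu-G_j)$ onto $[1,f^{-1/2}]$. Here $\nu$ is any number for which the resulting coordinates sum to $K$.

Let $\nu$ correspond to $G$, and let $g=a_i\omega_i$. Under $G'$, the sum is at least $K$ at $\nu$ and at most $K$ at $\nu+g$. By continuity, some $\nu'\in[\nu,\nu+g]$ corresponds to $G'$. Hence $x'_j\le x_j$ for $j\ne i$, and
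$$0\le x_i^{-1/2}-(x'_i)^{-1/2}\le\eta g.$$

Put $s=\eta g\sqrt{x_i}$. Since $g\le4a_i/x_i$, we have $s\le4\eta/\sqrt f<1/10$. Thus
$$x'_i\le x_i(1-s)^{-2}\le x_i(1+3s)\le x_i+12\eta a_i\sqrt{x_i}.$$
Finally, $x'$ is feasible in the definition of $\Phi(G)$, so $\Phi(G')\le\Phi(G)+gx'_i$. ∎

### Proof of Lemma 3

Fix $i$ and drop it from $x,b,y,\omega,\ell$. We track $\Gamma=x^2b^3\ge0$, which starts at $0$. First consider Steps 3 and 4.

*No purchase.* The backlog changes by $d=1-\omega\mathbf 1\{i\in B\}$. Since $d\le1$ and $d^2\le1+\omega^2\mathbf 1\{i\in B\}$, the increase of $\Gamma$ is at most
$$3y^2d+3y\big(1+x\omega^2\mathbf 1\{i\in B\}\big)+1.$$
We have $x\omega=\min\{y,4\}$. Lemma 1 then gives $\omega Z_i\ge Z\min\{y,4\}/2$ and $x\omega^2Z_i\le32Z$. By (2), the expected contribution in a typical period is at most
$$Z\Big[3y^2\big(1-\tfrac12\min\{y,4\}\big)+99y+1\Big]\le Z(c_0-2y^2)$$
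for a universal $c_0$. In an outlier period, $d\le1$ bounds the increase by $3Y^2+3Y+1\le7Y^2$.

*Purchase.* By Lemma 2, a purchase of another item does not increase $\Gamma$. A purchase of $i$ multiplies $x$ by at most $1+0.08/Y$. It therefore increases $\Gamma=y^3/x$ by at most
$$\frac{0.17\,y^3}{xY}\le\frac{y^2}{2x}.$$
This purchase has probability at most $2xZ$ in a typical period. In an outlier period it has probability at most $\Pr(i\in B)=x$.

*Truncation.* If Step 5 removes $\ell>0$, it ends with $xb=Y$. By convexity, it lowers $\Gamma$ by at least $3Y^2\ell$.

Altogether,
$$\mathbb E_t\big[\Gamma_{t+1}-\Gamma_t+3Y^2\ell_t\big]\le(1-\phi_t)Z_t(c_0-y_t^2)+8Y^2\phi_t.$$
Sum up to $\sigma_{2n}$, and use $Z_t=\mathbb E_t\mathbf 1\{i_t=0\}$ in typical periods. This gives
$$\mathbb E\sum_{t\le\sigma_{2n}}\Big[(1-\phi_t)\mathbf 1\{i_t=0\}y_t^2+3Y^2\ell_t\Big]\le2c_0n+8Y^2C.$$
Outlier periods add at most $Y^2C$ to the expected sum of $y_t^2$. Both claims follow from $Y^2=1/\delta$ and $\Lambda=\delta n+C$. ∎

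### Proof of Lemma 4

Let $u=(1-\delta)\mathbf 1_H+f\mathbf 1$. This vector is feasible in the definition of $\Phi$, and $\langle w,u\rangle\ge(1-\delta)W$. Every feasible $x$ has $\langle w,x\rangle\le W$. In particular, $\frac KN\sum_iw_i\le W$.

Define
$$\Psi=\Phi(G)-\langle G,u\rangle+\sum_iw_ib_i(x_i-u_i).$$
Initially $\Psi=2\sqrt{NK}/\eta=300\sqrt{Nn}$. At all times $\Psi\ge-\sum_iw_iu_ib_i$.

By Lemma 2, one period increases $\Psi$ by at most $T_1+T_2+T_3$, where
$$\begin{aligned}
T_1&=\sum_i(x_i-u_i)\Big[a_i\omega_i\mathbf 1\{i_t=i\}+w_i\mathbf 1\{i_t=0\}\big(1-\omega_i\mathbf 1\{i\in B\}\big)\Big],\\
T_2&=\sum_i\mathbf 1\{i_t=i\}(a_i\omega_i+w_ib_i)(x'_i-x_i)\ \le\ 12\eta\sum_i\mathbf 1\{i_t=i\}\frac{a_i(4+y_i)}{\sqrt{x_i}},\\
T_3&=\sum_iw_iu_i\ell_{t,i}.
\end{aligned}$$

*Typical periods.* By (2), the bracket in $T_1$ has mean $w_i\omega_iZ_i+w_i(Z-\omega_iZ_i)=w_iZ$. Hence
$$\mathbb E_tT_1=Z\langle w,x-u\rangle\le-Z(W-\langle w,x\rangle)+\delta WZ.$$
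By Lemma 1 and the inequality $\sqrt{Kx_i/N}\,(4+y_i)\le x_i+\frac KN(4+y_i)^2$,
$$\mathbb E_tT_2\le24\eta Z\sum_iw_i\sqrt{x_i}\,(4+y_i)\lesssim\delta Z\Big[W+\frac KN\sum_iw_i(1+y_i^2)\Big].$$
By Lemma 3, these bounds on $T_2$ and the terms $\delta WZ$ have expected sum $O(W\Lambda)$ up to $\sigma_{2n}$.

*Outlier periods.* Whatever the customer does,
$$T_1\le4+\langle w,x\rangle+\sum_iw_iu_i\omega_i\mathbf 1\{i\in B\}.$$
The set $B$ is drawn after $\phi_t$ is fixed, so $\mathbb E_tT_1\le4+5W$. Also $T_2\le12\eta(4+Y)/\sqrt f\le1$. These periods contribute $O((1+W)C)$ in total.

*Truncation.* By Lemma 3, the expected sum of $T_3$ up to $\sigma_{2n}$ is $O(W\Lambda)$.

*The final value.* At the end of period $\sigma_k$,
$$b_i\le y_{\sigma_k,i}/f+1\le2(1+y_{\sigma_k,i}^2)/f.$$
Average over $k\in\{n+1,\dots,2n\}$ and apply Lemma 3. For some deterministic $k$ in this range, the backlogs at the end of period $\sigma_k$ satisfy
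$$\mathbb E\sum_iw_iu_ib_i\lesssim\frac{W\Lambda}{f\delta n}=\frac{W\Lambda}K.$$

Summing the increments of $\Psi$ up to this $\sigma_k$ gives
$$\mathbb E\sum_{t\le\sigma_k}(1-\phi_t)Z_t(W-\langle w,x_t\rangle)\lesssim(1+W)\Lambda.$$
The summands are nonnegative and $\sigma_k\ge n$, which proves the lemma. ∎

## A.2. Proofs of technical lemmas for Theorem 2

We have $d_0\le1$, so $Ld_0\ge M_1^2N$. Every probe has $d_j\le1$ and $\pi_jLd_j^2=M_1^2N(4/3)^j$. Consequently,
$$n_j\ge\pi_jL/4,\qquad n_j\ge n_jd_j\ge n_jd_j^2\ge M_1^2N/4.\tag{5}$$

### Proof of Lemma 5

Every procedure run in the phase has a target of at least $\mu-d_J$. Its final deficit exceeds its stopping threshold by at most $1$. The deficits therefore sum to at most
$$\sum_{j\le J}(Ld_j+1)+\sum_{\text{probes }j}\Big(\frac{n_jd_j}2+1\Big)\le3Ld_J+\frac{Ld_0}2\sum_{j\ge1}(2/3)^j\le4Ld_J.$$
This proves $X\ge\mu-5d_J$.

Let $j_0$ be the least $j\ge0$ with $\mu-d_j\le\theta^*$. Then $d_{j_0}\le2e_++d_0$. Let $\kappa_jL$ be the expected number of outliers met by level $j$, so that $\sum_j\kappa_j\le\kappa$.

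For $j\ge j_0$, apply Theorem 1 and Markov's inequality conditionally on the start of level $j$. This gives
$$\Pr(J>j)\lesssim\frac{\Pr(J\ge j)}{M_1}+\frac{\kappa_j}{d_j}.$$
Put
$$\Xi=\mathbb E(d_J-d_{j_0})_+=\sum_{j\ge j_0}d_j\Pr(J>j).$$
This is finite, because a level with a nonpositive target never ends. Since $\sum_{j\ge j_0}d_j\Pr(J\ge j)\le d_{j_0}+2\Xi$, we obtain
$$\Xi\lesssim(d_{j_0}+2\Xi)/M_1+\kappa.$$
For large $M_1$, this yields $\Xi\lesssim\rho$. Finally, $\zeta\le d_0+(d_J-d_{j_0})_+$. ∎

### Proof of Lemma 6

*Error below $\theta^*$.* By Lemma 5, $\mu'\ge\mu-d_J/2$ in all cases. Hence
$$(\theta^*-\mu')_+\le e_-+\zeta.$$
If $e_-<2d_0$, the expectation of the right side is $O(\rho)$.

Otherwise, choose $j\ge1$ with $d_j\le e_-<2d_j$. Probe $j$ exists and its target is at most $\theta^*$. By Theorem 1, Fact 2 and (5), the probability that it does not pass is
$$\lesssim\frac{\sqrt{Nn_j}+\pi_j\kappa L}{n_jd_j}+\frac1{n_j}\lesssim\frac1{M_1}+\frac\kappa{d_j}.$$
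This probability times $e_-$ is $O(\rho)$. If the probe passes, then $\mu'\ge\mu+e_-/8$. So in all cases
$$\mathbb E(\theta^*-\mu')_+\le0.9\,e_-+O(\rho).\tag{6}$$

*Error above $\theta^*$.* Let $\hat C$ be the realized number of outliers in the phase. For probe $j$, put
$$\chi_t=(r_{i_t}-\theta^*)\,\mathbf 1\{\text{period }t\text{ goes to probe }j\}.$$
Then $|\chi_t|\le1$, $\mathbb E_t\chi_t\le\pi_j\phi_t$ and $\mathbb E_t\chi_t^2\le\pi_j$. For $\lambda\in[0,1]$, it follows that
$$\mathbb E_t\exp(\lambda\chi_t)\le\exp(\lambda\pi_j\phi_t+\lambda^2\pi_j).$$

Let $E_j$ be the event that $\sum_t\chi_t>\pi_j\hat C+n_jd_j/4$. Take $\lambda=d_j/32$ and apply Markov's inequality to the resulting supermartingale. With (5), this gives
$$\Pr(E_j)\le\exp\big(-M_1^2N(4/3)^j/1024\big).$$
Since $\exp(-z)\le6/z^3$, we get $\sum_j2^j\Pr(E_j)\lesssim1/M_1$.

There are now three possibilities.

- No probe passes. Then $\mu'-\theta^*\le0.9\,e_++(X-\theta^*)_+$.
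- The largest passing probe is $j$, and $E_j$ occurs. Then $\mu'-\theta^*\le e+d_j$.
- The largest passing probe is $j$, and $E_j$ does not occur. Then
$$n_j(\mu+d_j/2-\theta^*)\le\sum_t\chi_t\le\pi_j\hat C+n_jd_j/4,$$
so $\mu'-\theta^*\le4\hat C/L$.

By Fact 1, $\mathbb E(X-\theta^*)_+\le\kappa+L^{-1/2}\le\rho$. Hence $\mathbb E(\mu'-\theta^*)_+\le0.9\,e_++O(\rho)$. Adding (6) completes the proof. ∎

## A.3. Proofs of technical lemmas for Theorem 3

For $j\in A$, let $p_j=v_j/(1+V(A))$. Define the error of Stage 1 by
$$\xi=|\hat\theta-R(A)|+\max_{j\in A}|\hat p_j-p_j|.$$
The martingale part of the vector $\hat p-p$ has expected squared Euclidean norm at most $1/L$. Each coordinate of the remainder is bounded in absolute value by the fraction of outliers in Stage 1. The estimate $\hat\theta$ decomposes in the same way. Since $L^{-1/2}\le g/M_2$,
$$\mathbb E\xi\lesssim g/M_2+\kappa.\tag{7}$$

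By Fact 2, the procedures in Stages 2 and 3 each meet at most $2n\kappa$ outliers in expectation. Continue both fictitiously to $n$ periods, so that $U$ is always defined. Theorem 2 and Fact 1 give
$$\mathbb E|U-\theta^*|\lesssim\sqrt{N/n}+\kappa=g/M_2+\kappa.\tag{8}$$

Write $\tau=1/M_2+\kappa/g$. By (7), $\Pr(\xi>g/5)\lesssim\tau$.

### Proof of Lemma 7(a)

If $D\ge2g$, condition (iii) forces $|U-\theta^*|+\xi\ge D/2$. The claim then follows from (7), (8) and Markov's inequality.

Now let $0<D<2g$. It suffices to show that $\Pr(\text{accept})\lesssim\tau$. For all $i\in[N]$, define
$$q_i=\frac{(r_i-R(A))\,v_i}{1+V(A)}.$$
By (1),
$$R(S)-R(A)=\frac{1+V(A)}{1+V(S)}\,\big(q(S)-q(A)\big).\tag{9}$$
Since $A$ is not optimal, it does not maximize the additive function $q$ over feasible sets. So at least one of the following holds:

1. $|A|<K$ and $q_i>0$ for some $i\notin A$.
2. $\min_{j\in A}q_j<0$.
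3. $q_i>\min_{j\in A}q_j$ for some $i\notin A$.

Suppose $\xi\le g/5$. In case 1 we have $r_i>R(A)\ge\hat\theta-g$, so condition (i) fails.

For the other cases, note that $|(r_j-\hat\theta)\hat p_j-q_j|\le\xi$ for all $j\in A$. Hence $q_{\hat\jmath}\le\min_{j\in A}q_j+2\xi$. Take $S=A\setminus\{\hat\jmath\}$ in case 2, and $S=(A\setminus\{\hat\jmath\})\cup\{i\}$ in case 3.

Then $q(S)-q(A)\ge-2\xi$ and $1+V(A)\le2(1+V(S))$. By (9),
$$R(S)\ge R(A)-4\xi\ge\hat\theta-5\xi\ge\hat\theta-g.$$
So the target of Stage 2 is attainable without $\hat\jmath$. Apply Theorem 1 conditionally on Stage 1 and then average. This gives
$$\Pr\big(\xi\le g/5\text{ and (ii) holds}\big)\lesssim\frac{\sqrt{Nn}+n\kappa}{ng}=\tau.\qquad∎$$

### Proof of Lemma 7(b)

Here $A=S^*$ and $\Delta\ge4g$. Except with probability $O(\tau)$, we have $\xi\le g/5$ and at least $n$ successful tosses in each of Stages 2 and 3. We check the three conditions on this event.

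*Condition (i).* Let $|A|<K$ and $i\notin A$. The revenue $R(A\cup\{i\})$ is a convex combination of $\theta^*$ and $r_i$, and it is at most $\theta^*-4g$. Hence $r_i\le\theta^*-4g<\hat\theta-g$.

*Condition (ii).* Every assortment without $\hat\jmath$ has revenue at most $\theta^*-4g$. The target is at least $\theta^*-1.2g$, which is positive because $\theta^*\ge\Delta$. Each increment of the deficit therefore has conditional mean at least $2g-2\phi_t$.

Thus $\mathrm{Def}_n$ is at least $2ng$, minus twice the number of outliers met, plus a martingale of variance at most $n$. By Markov's inequality,
$$\Pr(\xi\le g/5,\ \mathrm{Def}_n\le ng)\le\frac{4n\kappa+\sqrt n}{ng}\lesssim\tau.$$

*Condition (iii).* Failure requires $U-\theta^*\ge0.8g$. By (8), this has probability $O(\tau)$. ∎

### Proof of Lemma 8

The periods that offer $A$ by default cost at most $3LD$. By Theorem 2, the procedure in Stage 3 costs $O(\sqrt{Nn}+n\kappa)$.

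The procedure in Stage 2 runs for at most $n$ periods. Its target is at least $\theta^*-D-\xi-g$, and its final deficit is at most $ng+1$. Over its periods, therefore,
$$\sum_t(\theta^*-r_{i_t})\le n(D+\xi+g)+ng+1.$$
By the decomposition in Fact 1, its regret exceeds the expectation of the left side by at most $2n\kappa$. The lemma follows from (7), $n\le L$ and $1\le\sqrt{Nn}\le ng$. ∎

## A.4. Proof of Proposition 1

Let $m=\binom NK\ge4$.

*Upper bound.* Theorem 2 gives $O(\sqrt{NT}+\varepsilon T)$. Since $K<N/4$, there are at most $2m$ feasible assortments. The INF algorithm has pseudo-regret $O(\sqrt{dT})$ on any adversarial $d$-armed bandit with rewards in $[0,1]$ (Audibert and Bubeck 2010). Treating assortments as arms, it has BIH-regret $O(\sqrt{mT})$. Run whichever policy has the smaller bound.

*Lower bound.* The term $\sqrt{NT}$ is due to Chen and Wang (2018). It also absorbs any additive constant. So it suffices to prove a lower bound of $\alpha T/6-1/8$, where $C_0=\lfloor\varepsilon T\rfloor\ge1$ and
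$$\alpha=\tfrac12\min\{C_0/T,\ \sqrt{m/T}\}.$$

Take $r_i=1$ and $v_i=1/K$ for all $i$, and fix a $K$-element set $H$. An outlier buys a uniformly random item when offered exactly $H$, and otherwise behaves like a typical customer. Against the benchmark $H$, every period has nonnegative regret. An outlier period with $S_t\ne H$ has regret at least $1/2$.

First let each customer be an outlier independently with probability $\alpha$, and call the law of the observations $P_H$. Let $P_0$ be the law without outliers. Let $T_H$ count the offers of $H$, and choose $H$ with $\mathbb E_0T_H\le T/m$. Then
$$\mathrm{KL}(P_0\|P_H)=-\tfrac12\log(1-\alpha^2)\,\mathbb E_0T_H\le\alpha^2T/m\le\tfrac14.$$
By Pinsker's inequality, $\mathbb E_HT_H\le T/4+T/\sqrt8\le2T/3$. The expected number of outlier periods with $S_t\ne H$ is therefore at least $\alpha T/3$.

Now let the adversary stop after $C_0$ outliers, so that it respects the budget. The two processes agree until then. The expected count drops by at most
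$$\mathbb E\big(\mathrm{Bin}(T,\alpha)-C_0\big)_+\le\frac{\alpha T}{4(C_0-\alpha T)}\le\frac14,$$
where we used $(z-a)_+\le z^2/(4a)$ for $a>0$. The BIH-regret is thus at least $\alpha T/6-1/8$. ∎
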